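# A WIDTH THRESHOLD FOR ISO-DEPTH LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of Iso-depth, the halfspace depth in the intrinsic coordinates of a manifold isometric to a convex domain, when that domain is thin. In Euclidean space thinness costs nothing, because halfspace depth is affine invariant. On a manifold it can make estimation impossible.

Fix the intrinsic dimension $d\ge2$. Suppose the reach is bounded below, the domain has diameter of order one, and the density is comparable to the uniform one. Let $m$ be, up to constants, the expected number of the $n$ observations in the largest ball inscribed in the domain. We construct a polynomial-time estimator with error $O(n^{-1/2}+(\log n/m)^{2/d})$, uniformly over shapes. When the ambient dimension exceeds a constant depending on $d$, we prove that the minimax error is $\min\{1,n^{-1/2}+m^{-2/d}\}$ up to a factor $n^{o(1)}$. If in addition $m\le n^{-\eta}$ for a fixed $\eta>0$, every estimator, and every detector of low-depth points, has worst-case error bounded away from zero. For surfaces the critical width is $n^{-1+o(1)}$, already in $\mathbb R^3$. The failure occurs even at widths where the intrinsic dimension can be identified.

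## 1 INTRODUCTION

The latent coordinates of manifold data often have very unequal ranges. Halfspace depth ignores these ranges, since it is unchanged by invertible affine maps. For Euclidean data it can therefore be estimated at rate $n^{-1/2}$ however thin the support is. We ask how much of this property survives when the coordinates must be learned.

Anonymous (2026) introduce Iso-depth and estimate it by ISOMAP, empirical depth, and a neural network. For a fixed distribution they obtain the error $(\log n/n)^{2/(3d)}+(\log n/n)^{1/(d+2)}$. The width of the latent domain is hidden in the constants. It enters through the classical scaling bound of Arias-Castro et al. (2020), and again through a bound on projected densities. Their case study shows why it matters. Under one feature scaling, a single variable carries 94.9% of the squared distance and the selected dimension drops from two to one.

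Existing minimax results treat a fixed degree of geometric regularity. Arias-Castro & Chau (2020) estimate distances and isometric coordinates from an $\varepsilon$-covering with error $O(\varepsilon^2)$, with constants that depend on the manifold. They prove optimality for deterministic designs. Aamari et al. (2023) determine the rate for geodesic distances under i.i.d. sampling. Neither result says how thin a domain can be before its depth function is lost.

We determine the dependence on shape, in sufficiently high ambient dimension and up to $n^{o(1)}$. It is governed by one number, the expected sample size $m$ in an inscribed ball. The threshold is $m\approx1$, where the spacing of the sample equals the width.

The mechanism comes from the elasticity of thin plates (Friesecke et al., 2002). Bending a domain of length one and width $\omega$ by a fraction $t$ of its width changes depth by order $t$. It changes local lengths only by a relative amount $t\omega^2$. Wrinkles of bounded curvature and wavelength $h$ can absorb a relative change of order $h^2$. Thus wrinkles slightly finer than the sample spacing should conceal a depth change of order $h^2/\omega^2$.

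The proof has two difficulties. The wrinkled manifolds must be exactly flat, with convex latent domains. Moreover, an i.i.d. sample contains many close pairs and triples, which reveal the statistics of the wrinkles. We construct densities that cancel this information exactly on all clusters of bounded size.

## 2 METHODS

### 2.1 POPULATION-LEVEL DEVELOPMENT

Fix $p>d\ge2$, $\tau>0$ and $\Lambda>1$. Let $\mathbb B$ be the closed unit ball in $\mathbb R^d$, and let $|\cdot|$ denote volume. A *shape* is a vector $a$ with $1=a_1\ge\dots\ge a_d=\omega>0$. We call $\omega$ the width and write

$$A=\operatorname{diag}(a),\qquad \Omega=A\mathbb B,\qquad m=\frac{n\omega^d}{\det A}.$$

The class $\mathcal P(a)$ consists of the distributions $P_X$ on $\mathbb R^p$ such that

1. $P_X$ is supported on a compact $C^2$ manifold with boundary $M$, of reach at least $\tau$;
2. there is an isometry $\phi$ from $M$, with its geodesic metric $d_M$, onto a convex set $S$ with $\frac12\Omega\subset S\subset2d\,\Omega$;
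3. the law $P_Z$ of $Z=\phi(X)$ has a density between $1/(\Lambda|S|)$ and $\Lambda/|S|$ on $S$.

By John's theorem, every convex body has such a shape after a rigid motion and a dilation. Each $P_X\in\mathcal P(a)$ satisfies the geometric and distributional hypotheses of Anonymous (2026, Theorems 2 and 3).

The target is

$$f_0(x)=D(\phi(x),P_Z),\qquad D(z,P)=\inf_{\|u\|=1}P\{z':u^\top z'\le u^\top z\}.$$

For estimators based on i.i.d. observations $X_1,\dots,X_n$, define

$$R_n(a)=\inf_{\hat f}\sup_{P_X\in\mathcal P(a)}\mathbb E\,\|\hat f-f_0\|_{L^2(P_X)}.$$

The estimator may use $d$, $\tau$, $\Lambda$ and $a$.

### 2.2 Sample-level implementation

The constants $C_0,C_1,C_2$ below depend only on $d,\tau,\Lambda$ and are chosen in Appendix B. Set

$$h=C_0\Big(\frac{\det A\,\log n}{n}\Big)^{1/d},\qquad r=256d^2h.$$

**Distances.** A *node* is a vector of weights $w$ on at most $d+1$ observations at mutual distance at most $r$. The weights are multiples of $1/n$, sum to one, and satisfy $\|w\|_1\le C_1$. They may be negative. Put $x(w)=\sum_iw_iX_i$. A query point is added as one further node, with weight one on itself.

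Join two nodes when the union of their supports has diameter at most $15r$. Give the edge the length

$$\big(\|x(w)-x(w')\|^2+C_2r^4\big)^{1/2}.$$

Let $\hat d$ be the shortest-path distance, truncated at $4d$. This step is related to the mesh distances of Arias-Castro & Chau (2020) and the local convex hulls of Divol (2021).

**Coordinates.** Call $X_i$ an *anchor* if there are $d$ observations within $2r$ of it whose differences from $X_i$ have a Gram matrix with least eigenvalue at least $r^2/32$. Choose anchors $\ell_0,\dots,\ell_d$ to maximize the least eigenvalue of

$$\hat G_{kl}=\tfrac12\{\hat d(\ell_0,\ell_k)^2+\hat d(\ell_0,\ell_l)^2-\hat d(\ell_k,\ell_l)^2\},\qquad 1\le k,l\le d.$$

As in landmark scaling (de Silva & Tenenbaum, 2004), define

$$\hat\phi_k(x)=\tfrac12\{\hat d(x,\ell_0)^2-\hat d(x,\ell_k)^2\},\qquad 1\le k\le d.$$

**Depth.** Set $\hat f(x)=D(\hat\phi(x),P_n\circ\hat\phi^{-1})$ if $x$ is within $2r$ of an anchor, and $\hat f(x)=0$ otherwise. Here $P_n$ is the empirical measure. For fixed $d$, the number of arithmetic operations is polynomial in $n$ and $p$.

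## 3 Convergence rate

**Theorem 1 (Upper bound)** *There is $C=C(d,\tau,\Lambda)$ such that, for every shape $a$, every $P_X\in\mathcal P(a)$ and every $n\ge2$,*

$$\mathbb E\sup_{x\in M}|\hat f(x)-f_0(x)|\le C\Big\{n^{-1/2}+\Big(\frac{\log n}{m}\Big)^{2/d}\Big\}.$$

The proof recovers distances with error $O(h^2)$. Passing to coordinates costs a factor $1/\omega$, and passing to depth costs another. Sharp edges of $S$ are poorly sampled, but they carry mass only $O(h^2/\omega^2)$. The next result shows that both factors of $1/\omega$ are necessary.

**Theorem 2 (Lower bound)** *There is $p_0(d)$ with the following property. If $p\ge p_0(d)$ and $\eta>0$, there are $c>0$ and $n_0$, depending only on $d,\tau,\Lambda,\eta$, such that*

$$R_n(a)\ge c\Big[n^{-1/2}+\min\big\{1,(n^\eta m)^{-2/d}\big\}\Big]$$

*for every shape $a$ and every $n\ge n_0$.*

For $p\ge p_0(d)$, the two theorems give

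$$R_n(a)=n^{o(1)}\min\{1,\ n^{-1/2}+m^{-2/d}\}$$

uniformly in $a$. The table lists three cases, with factors $n^{o(1)}$ omitted.

| Shape | $m$ | Geometric error | Critical width |
|---|---|---|---|
| Surface, $d=2$ | $n\omega$ | $(n\omega)^{-1}$ | $n^{-1}$ |
| Needle, $a_2=\dots=a_d$ | $n\omega$ | $(n\omega)^{-2/d}$ | $n^{-1}$ |
| Plate, $a_1=\dots=a_{d-1}$ | $n\omega^{d-1}$ | $(n\omega^{d-1})^{-2/d}$ | $n^{-1/(d-1)}$ |

## 4 Anomaly detection below the threshold

A *detector at level* $\alpha$ uses the sample and a new observation $X\sim P_X$ to decide whether $f_0(X)\le\alpha$.

**Theorem 3 (Impossibility)** *Fix $\eta>0$ and $\alpha\in(0,1/2)$. Suppose that either*

1. *$p\ge p_0(d)$ and $m\le n^{-\eta}$, or*
2. *$p\ge d+1$ and $\omega\le n^{-1-\eta}$.*

*There are $c>0$ and $n_0$, depending only on $d,\tau,\Lambda,\eta,\alpha$, such that the following holds for $n\ge n_0$. We have $R_n(a)\ge c$, and every detector at level $\alpha$ errs with probability at least $c$ for some $P_X\in\mathcal P(a)$.*

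Part 2 matches Theorem 1 for surfaces and needles in every ambient dimension. For $d=2$, its example is a paper ribbon in $\mathbb R^3$ with small conical creases.

In the examples for Theorem 3, the first $d$ ambient coordinates agree with $\phi$ up to $O(\omega)$. Coordinate error therefore vanishes while depth error does not. Dimension selection, studied in a minimax setting by Kim et al. (2019), is not the obstacle either.

**Proposition 4** *There is an estimator of $d$, using only the sample and $\tau$, whose error probability on $\mathcal P(a)$ is at most $(d+1)\exp(-cn\omega^{(d-1)/2})$, where $c=c(d,\tau,\Lambda)>0$.*

Consider plates with $n^{-2/(d-1)}\ll\omega\le n^{-(1+\eta)/(d-1)}$ and $p\ge p_0(d)$. Their dimension can be identified with probability tending to one, but their Iso-depth cannot be estimated consistently over the class.

## 5 Conclusion and Limitations

Under the stated assumptions, Iso-depth can be learned when an inscribed ball contains many more than $\log n$ observations. In high ambient dimension it cannot be learned when the expected count is polynomially small. This limit applies to every choice of graph, embedding and network.

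Our bounds leave a factor $n^{o(1)}$. The value of $p_0(d)$ in the proof is exponential in $d$, and faster rates may be possible in low codimension. The lower bounds use densities that are close to uniform but not smooth, so they do not cover a known uniform density. We do not determine the threshold of ISOMAP itself, and we have not tested the estimator numerically.

## A BACKGROUND

Constants never depend on $n$ or $a$, and all $o(\cdot)$ terms are uniform in $a$. We use three published results.

- A closed set $M$ has reach at least $\tau$ if and only if, for all $x,x'\in M$, the vector $x'-x$ is within $\|x'-x\|^2/(2\tau)$ of the tangent cone at $x$ (Federer, 1959, Theorem 4.18).
- In that case $d_M(x,x')\le2\tau\arcsin(\|x-x'\|/2\tau)$ whenever $\|x-x'\|<2\tau$ (Boissonnat et al., 2019, Theorem 1). Hence, for $\|x-x'\|\le\tau$,
$$0\le d_M(x,x')^2-\|x-x'\|^2\le\|x-x'\|^4/\tau^2.\tag{1}$$
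- The largest deviation $e_n$ between an empirical measure and its population over halfspaces in $\mathbb R^d$ satisfies $\mathbb Ee_n\le C(d)n^{-1/2}$ (van der Vaart & Wellner, 1996).

We also use the identity

$$\Big\|\sum_iw_iv_i\Big\|^2=-\sum_{i<j}w_iw_j\|v_i-v_j\|^2\qquad\text{when }\sum_iw_i=0.\tag{2}$$

**Lemma 5** *Suppose $P$ gives mass at most $Hw$ to every slab of width $w$, and $|P'-P|\le e$ on halfspaces. Suppose $T$ moves points by at most $\varepsilon$ outside a set of $P'$-mass $\delta$. If $\|T(z)-z\|\le\varepsilon$, then*

$$|D(T(z),P'\circ T^{-1})-D(z,P)|\le2H\varepsilon+e+\delta.$$

*Also, $D(\cdot,P)$ is $H$-Lipschitz.*

**Proof** Outside the exceptional set, $\{z':u^\top T(z')\le u^\top T(z)\}$ lies between the two halfspaces $\{u^\top z'\le u^\top z\pm2\varepsilon\}$. Compare masses and take the infimum over $u$. For the last claim, $D(\cdot,P)$ is an infimum of $H$-Lipschitz functions. ∎

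Write $S_{-r}=\{z:z+r\mathbb B\subset S\}$ and $S^r=S_{-r}+r\mathbb B$. Both sets are convex.

**Lemma 6** *If a convex body $S$ contains $w\mathbb B$ and $r<w$, then $|S\setminus S^r|\le d(d-1)(r/w)^2|S|$.*

**Proof** Let $\operatorname{Per}$ denote surface area, which is monotone on convex bodies. The coarea formula and Steiner's formula give

$$|S|\le|S_{-r}|+r\operatorname{Per}(S),\qquad |S^r|\ge|S_{-r}|+r\operatorname{Per}(S_{-r}).$$

Since $(1-r/w)S\subset S_{-r}$, we have $\operatorname{Per}(S)-\operatorname{Per}(S_{-r})\le(d-1)(r/w)\operatorname{Per}(S)$. The divergence theorem gives $w\operatorname{Per}(S)\le d|S|$. Combine these bounds. ∎

## B Proofs of the upper bounds

We first prove Theorem 1. Since $h^2/\omega^2=C_0^2(\log n/m)^{2/d}$, the claim is trivial unless $h\le c_0\omega$ for a small constant $c_0$. We assume this. Then $h^d\ge\omega^{d-1}/n\ge h^{d-1}/n$, so $r\ge1/n$.

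### B.1 Step 1: Coverage and anchors

Consider the cubes of diameter $h$ in a fixed grid that lie inside $S$. For large $C_0$, each has probability at least $3\log n/n$, and there are at most $n$ of them. With probability at least $1-n^{-2}$, each contains some $Z_i=\phi(X_i)$. Then every ball of radius $h$ inside $S$ contains some $Z_i$. We work on this event.

Suppose $y+s\mathbb B\subset S$ and $s\ge8dh$. Choose sample points $z_0$ within $h$ of $y$ and $z_k$ within $h$ of $y+se_k/2$. They lie in this ball, and

$$\sigma_{\min}(z_1-z_0,\dots,z_d-z_0)\ge s/2-2\sqrt d\,h\ge s/4.\tag{3}$$

By (1), the latent and ambient Gram matrices of a simplex of ambient diameter at most $4r$ differ by $O(r^4)$. Taking $s=r$ in (3) shows that every point of $S_{-r}$ is within latent distance $h$ of an anchor.

Conversely, the latent simplex that certifies an anchor has $\sigma_{\min}\ge r/8$. It therefore contains a ball of radius $r/(16d)\ge r_0:=8dh$, centered within $3r$ of the anchor. This ball lies in $S$ by convexity. Define the convex set

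$$S_0=S\cap(S_{-r_0}+6r\mathbb B).$$

For $x\in M$, we have shown

$$\phi(x)\in S^r\ \Longrightarrow\ x\text{ is within }2r\text{ of an anchor}\ \Longrightarrow\ \phi(x)\in S_0.\tag{4}$$

### B.2 Step 2: Error in distances

For a node $w$, put $z(w)=\sum_iw_iZ_i$. For a query $x\in M$, use $\phi(x)$. By (1) and (2), adjacent nodes satisfy

$$\big|\|x(w)-x(w')\|^2-\|z(w)-z(w')\|^2\big|\le C_2r^4,\qquad C_2=2\cdot15^4C_1^2/\tau^2.$$

Each edge is thus at least as long as the corresponding latent segment, and $\hat d\ge d_M$.

Every $z\in S_0$ is within $7r$ of all vertices of a simplex given by (3) with $s=r_0$. Its barycentric coordinates in that simplex are bounded in terms of $d$. Round $d$ of them to multiples of $1/n$ and adjust the last. For a suitable $C_1(d)$, the result is a node $w$ with $\|z(w)-z\|\le r/n\le r^2$.

Let $\phi(x),\phi(x')\in S_0$, where $x'$ is an observation. If $d_M(x,x')<r$, the direct edge has length at most $d_M(x,x')+Cr^2$.

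Otherwise divide the latent segment, with unit direction $u$, into equal steps of length $s\in[r/2,r]$. The division points lie in $S_0$. Represent the interior ones by nodes, with latent errors $\epsilon_k$ of norm at most $r^2$. The errors at the endpoints are zero. Consecutive nodes are adjacent, and their edge has length at most

$$\big(\|su+\epsilon_{k+1}-\epsilon_k\|^2+2C_2r^4\big)^{1/2}\le s+u^\top(\epsilon_{k+1}-\epsilon_k)+Cr^3.$$

The middle terms telescope, and there are $O(1/r)$ steps. In both cases,

$$|\hat d(x,x')^2-d_M(x,x')^2|\le Cr^2.\tag{5}$$

### B.3 Step 3: Error in depth

There are anchors within latent distance $h$ of $0$ and of each $\omega e_k/4$. Their latent edge matrix has $\sigma_{\min}\ge\omega/8$. By (4) and (5), $\hat G$ is within $Cr^2$ of the latent Gram matrix for every tuple of anchors. The latent edge matrix $V$ of the selected tuple therefore has $\sigma_{\min}(V)\ge\omega/10$.

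By (5), $\hat\phi(x)=V^\top\phi(x)+b+O(r^2)$ whenever $\phi(x)\in S_0$, where $b$ does not depend on $x$. After an affine map, which does not change depth, $\hat\phi$ is within $Cr^2/\omega$ of $\phi$ at these points.

Conditions 2 and 3 imply that a slab of width $w$ has $P_Z$-mass at most $Cw/\omega$. If $x$ is within $2r$ of an anchor, Lemma 5 gives

$$|\hat f(x)-f_0(x)|\le Cr^2/\omega^2+e_n+P_n\{\phi\notin S^r\}.$$

Otherwise $\hat f(x)=0$ and $\phi(x)\notin S^r$. A halfspace through $\phi(x)$ misses the convex set $S^r$, so $f_0(x)\le P_Z(S\setminus S^r)$. Lemma 6 bounds this mass by $Cr^2/\omega^2$. Taking expectations proves Theorem 1. ∎

### B.4 Dimension selection

**Proof of Proposition 4** Return the largest $k$ for which some $k+1$ observations, of diameter $s$, have an ambient edge matrix whose $k$th singular value exceeds $\sqrt k\,s^2/(2\tau)$. By Federer's criterion, the columns are within $s^2/(2\tau)$ of a common $d$-dimensional subspace. Hence no $k>d$ passes.

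Let $s_0=b\sqrt\omega$ for a small constant $b$, and let $A'=\operatorname{diag}(\min\{a_i,s_0\})$. With $e_0=0$, the sets $A'(e_k/4+\mathbb B/(16d))$, $0\le k\le d$, lie in $S$. Each has probability at least $c\omega^{(d-1)/2}$.

If all are hit, we obtain a latent simplex of diameter at most $s_0$ with $\sigma_{\min}\ge b\omega/8$. By (1), the least eigenvalue of its ambient Gram matrix is at least $b^2\omega^2/64-Cb^4\omega^2$. For small $b$ this exceeds $ds_0^4/(4\tau^2)$, so $k=d$ passes. ∎

## C Proofs of the lower bounds

Step 1 shows how a density can cancel local information. Steps 2 and 3 reduce the theorems to a geometric construction. Steps 4(A) and 4(B) give two such constructions.

### C.1 Step 1: Cancelling local information

Let $I$ be a finite subset of $\mathbb Z^d$. Link two indices if their sup-distance is at most $R$. A random field $(W_i)_{i\in I}$ is *$R$-dependent* if its restrictions to two sets with no link between them are independent.

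The next lemma builds on moment matching for unseen mass (Wu & Yang, 2019) and on the use of an unknown design density in lower bounds (Robins et al., 2009).

**Lemma 7** *For $K,R\ge1$ and $\delta>0$ there is $\varepsilon_0=\varepsilon_0(d,K,R,\delta)>0$ with the following property. Let $W$ be $R$-dependent under $\mathbb P_0$ and $\mathbb P_1$. Suppose that, for every set $\Gamma$ of at most $K$ indices, the law of $W_\Gamma$ under $\mathbb P_1$ has a density $L_\Gamma\in[1-\varepsilon_0,1+\varepsilon_0]$ with respect to its law under $\mathbb P_0$.*

*Then both laws can be extended by random weights $\lambda_i\in[1,1+\delta]$ such that*

$$\mathbb E_0\Big[F(W_{\operatorname{supp}k})\prod_i\lambda_i^{k_i}\Big]=\mathbb E_1\Big[F(W_{\operatorname{supp}k})\prod_i\lambda_i^{k_i}\Big].\tag{6}$$

*Here $F$ is any bounded measurable function, and $k$ is any vector of nonnegative integers whose sum over each linked component of its support is at most $K$.*

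**Proof** Let $\mathcal J$ be the family of nonempty connected sets of at most $K$ indices. Each index belongs to at most $N=N(d,K,R)$ of them. Define functions $w_J$ of $W$ recursively by

$$L_\Gamma=\prod_{J\in\mathcal J,\ J\subset\Gamma}w_J,\qquad\Gamma\in\mathcal J.$$

Induction on the size of $J$ gives $|w_J-1|\le C(K)\varepsilon_0$ for small $\varepsilon_0$.

Let $\nu$ be uniform on $K+1$ distinct points of $[1,(1+\delta)^{1/N}]$, with moments $\nu_l$. Since a Vandermonde matrix is invertible, there is a function $\psi$ with

$$\int\psi\,d\nu=0,\qquad\int x^l\psi(x)\,d\nu(x)=\nu_l\quad(1\le l\le K).$$

Given $W$, draw vectors $(\lambda_{J,i})_{i\in J}$ independently for $J\in\mathcal J$. Under $\mathbb P_1$ use the law $\nu^{\otimes J}$. Under $\mathbb P_0$ use the density

$$1+(w_J-1)\prod_{i\in J}\psi(\lambda_{J,i})$$

with respect to that law. This integrates to one and is positive for small $\varepsilon_0$. Put $\lambda_i=\prod_{J\ni i}\lambda_{J,i}$.

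Under $\mathbb P_1$, the conditional mean of $\prod_{i\in J}\lambda_{J,i}^{k_i}$ is $\prod_{i\in J}\nu_{k_i}$. Under $\mathbb P_0$, this mean is multiplied by $w_J$ if $J\subset\operatorname{supp}k$ and is unchanged otherwise.

The conditional mean of $\prod_i\lambda_i^{k_i}$ is therefore a constant under $\mathbb P_1$. Under $\mathbb P_0$, it is the same constant times $\prod_\Gamma L_\Gamma$, where $\Gamma$ runs over the components of $\operatorname{supp}k$. By $R$-dependence, this product is the likelihood ratio of $W_{\operatorname{supp}k}$. This proves (6). ∎

### C.2 Step 2: Bending changes depth

For $y\in\mathbb R^d$, write $\xi=A^{-1}y$. For a map $\Phi$, write $\tilde\Phi(\xi)=A^{-1}\Phi(A\xi)$. The bending map is

$$\Psi_t(y)=y+t\omega\,(y_1^2e_d-2y_1y_de_1).$$

Thus $\tilde\Psi_t(\xi)=\xi+tg(\xi)$, where $g(\xi)=\xi_1^2e_d-2\omega^2\xi_1\xi_de_1$.

Fix $\alpha\in(0,1/2)$. Let $\xi_*=-se_d$, with $0<s<1$, have depth $\alpha$ under the uniform law on $\mathbb B$. Call a probability measure $\mu$ on $\mathbb B$ *$\delta$-uniform* if its density relative to that law is between $1/(1+\delta)$ and $1+\delta$.

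**Lemma 8** *There are a ball $U\subset\mathbb B$ centered at $\xi_*$ and constants $\delta,c_1,t_0>0$, depending only on $d$ and $\alpha$, such that*

$$D(\tilde\Psi_t(\xi),\mu\circ\tilde\Psi_t^{-1})\le D(\xi,\mu)-c_1t$$

*for all $\xi\in U$, $0<t\le t_0$, $\omega\le1$ and $\delta$-uniform $\mu$.*

**Proof** Let the unit vector $u$ minimize the mass of $H=\{\xi':u^\top(\xi'-\xi)\ge0\}$. For the uniform law and $\xi=\xi_*$, the unique minimizer is $-e_d$. Given $b>0$, compactness lets us choose $U$ and $\delta$ so that $\|u+e_d\|\le b$ and $\|\xi-\xi_*\|\le b$.

Since $g(\xi_*)=0$, we have $u^\top(g(\xi')-g(\xi))\le-(\xi'_1)^2+Cb$ on $\mathbb B$. The halfspace through $\tilde\Psi_t(\xi)$ with inner normal $u$ therefore pulls back into

$$H'=\{\xi'\in\mathbb B:u^\top(\xi'-\xi)\ge t((\xi'_1)^2-Cb)\}.$$

The set $H'\setminus H$ lies in a slab of mass at most $C'bt$.

Put $v=\frac12\sqrt{1-s^2}$ and suppose $Cb\le v^2/2$. Then $H\setminus H'$ contains all $\xi'$ with $\xi'_1\ge v$ and $0\le u^\top(\xi'-\xi)<tv^2/2$. The boundary of $H$ passes within $O(b)$ of $\xi_*+\frac32ve_1$, an interior point of $\mathbb B$. Hence $\mu(H\setminus H')\ge ct$ for small $b$ and $t$, with $c$ independent of $b$. Choose $b<c/(2C')$. ∎

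We decrease $\delta$ and $t_0$ so that three further conditions hold:

- $1+\delta<\min\{\Lambda,2\}$;
- $\|\nabla\tilde\Psi_t-I\|\le1/2$ on $\mathbb B$ for $t\le t_0$;
- for every $\delta$-uniform $\mu$, the function $D(\cdot,\mu)$ takes values below $\alpha$ and above $\alpha+c_1t_0$ in $U$.

The last is possible because $D(\cdot,\mu)$ is within $\delta$ of the uniform depth, which strictly decreases with the radius.

### C.3 Step 3: Reduction to a geometric construction

Set $K=\lceil2/\eta\rceil$. Fix a small $\kappa_0>0$ with the following property. Every map within $\kappa_0$ of the identity in $C^2(2\mathbb B)$ sends $\mathbb B$ diffeomorphically onto a convex body between $\frac12\mathbb B$ and $\frac43\mathbb B$, and its Jacobian varies by a factor at most $\Lambda/(1+\delta)$. Convexity holds because the image of the sphere retains positive curvature; see also Polyak (2001).

A *bending pair of size $t$* consists of two laws $\mathbb P_\theta$, $\theta=0,1$, for a field $W$ and smooth maps $f:2\Omega\to\mathbb R^{p-d}$ and $\Phi:2\Omega\to\mathbb R^d$, with these properties.

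**(B1)** The field satisfies the hypotheses of Lemma 7 for this $K$ and $\delta$ and a constant $R$. The set $\Omega$ is partitioned into cells $Q_i$, $i\in I$, with $|Q_i|\le Cn^{-1-\eta}|\Omega|$. The restriction of $f$ to $Q_i$ is a function of $W_i$, the same for both $\theta$.

**(B2)** We have $\|\nabla^2f\|\le1/\tau$. The maps $y\mapsto(y,f(y))$ and $\gamma\Phi$ induce the same metric, for a constant $\gamma\in[1,3/2]$. The map $\tilde\Phi$ is within $\kappa_0$ of the identity in $C^2(2\mathbb B)$.

**(B3)** Except with $\mathbb P_\theta$-probability $o(2^{-n})$, we have $\sup_{\mathbb B}\|\tilde\Phi-\tilde\Psi_{\theta t}\|=o(t)$.

**Lemma 9** *There are $c,C_3>0$ such that a bending pair of size $t\in[C_3n^{-1/2},t_0]$ implies $R_n(a)\ge ct$ for large $n$. If $t$ is constant, every detector at level $\alpha$ also has worst-case error probability bounded away from zero.*

**Proof** *Membership in the class.* Take the weights from Lemma 7. Set $\lambda=\lambda_i$ on $Q_i$, and let $\bar\lambda$ be its average on $\Omega$. Draw $Y$ with density $\lambda/(\bar\lambda|\Omega|)$ and observe $X=(Y,f(Y))$.

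Let $M$ be the graph of $f$ over $\Omega$. Convexity of $\Omega$, Taylor's formula and Federer's criterion show that $M$ has reach at least $\tau$. The chart $\phi(y,f(y))=\gamma\Phi(y)$ preserves lengths and has convex image, so it is an isometry. The choice of $\kappa_0$ gives the remaining conditions for $P_X\in\mathcal P(a)$.

*Indistinguishability.* We treat the test point $X$ as observation $n+1$. Use the prior $\Pi_\theta$ whose density with respect to $\mathbb P_\theta$ is proportional to $\bar\lambda^{n+1}$. The marginal law $\mathbb Q_\theta$ of the observations is

$$\mathbb Q_\theta(F)=\frac{1}{|\Omega|^{n+1}\,\mathbb E_\theta\bar\lambda^{n+1}}\int_{\Omega^{n+1}}\mathbb E_\theta\Big[\mathbf 1_F\big((y_l,f(y_l))_{l}\big)\prod_l\lambda(y_l)\Big]dy.$$

Let $\mathcal G$ be the event that every linked component of occupied cells contains at most $K$ observations. By (6), $\mathbb Q_0$ and $\mathbb Q_1$ are proportional on $\mathcal G$. They therefore have the same conditional law given $\mathcal G$.

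If $\mathcal G$ fails, some observation has $K$ others whose cell indices are within $KR$ of its own. In every model this has probability at most $(n+1)^{K+1}(Cn^{-1-\eta})^K=O(1/n)$. Thus $\operatorname{TV}(\mathbb Q_0,\mathbb Q_1)=O(1/n)$.

*Separation.* Let $\mu$ be the law of $\xi=A^{-1}Y$ in the chosen model. It is $\delta$-uniform. Affine invariance gives $f_0(X)=D(\tilde\Phi(\xi),\mu\circ\tilde\Phi^{-1})$. Since $\Pi_\theta\le2^{n+1}\mathbb P_\theta$, the bound in (B3) holds with $\Pi_\theta$-probability $1-o(1)$.

Put $\Delta=c_1t$. Let $D_n$ be the empirical depth of the test value $\xi$ among $A^{-1}Y_1,\dots,A^{-1}Y_n$. It is a function of the observations. Except with probability $C/(t\sqrt n)$, it is within $\Delta/16$ of $D(\xi,\mu)$. Outside the two exceptional events, Lemmas 5 and 8 give, for $\xi\in U$,

$$f_0(X)\ge D_n-\Delta/8\quad(\theta=0),\qquad f_0(X)\le D_n-7\Delta/8\quad(\theta=1).\tag{7}$$

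Split according to whether $\hat f(X)\ge D_n-\Delta/2$. The two Bayes risks for $|\hat f(X)-f_0(X)|$ sum to at least

$$\tfrac38\Delta\big\{\mathbb Q_0(\xi\in U)-C/(t\sqrt n)-o(1)\big\}.$$

The probability $\mathbb Q_0(\xi\in U)$ is bounded below. Taking $C_3$ large proves the first claim, since the $L^2$ norm dominates the $L^1$ norm.

For constant $t$, consider the event $\{\xi\in U,\ \alpha+\Delta/4\le D_n\le\alpha+3\Delta/4\}$. Its probability is bounded below, because $D(\cdot,\mu)$ is uniformly Lipschitz and takes the value $\alpha+\Delta/2$ in $U$. On this event, (7) gives opposite correct decisions for $\theta=0$ and $\theta=1$, except with probability $o(1)$. The total variation bound proves the second claim. ∎

### C.4 Step 4(A): A creased ribbon

**Proof of Theorem 3, part 2** It suffices to take $p=d+1$. We construct a bending pair of constant size.

Fix a nonzero $\chi\in C_c^\infty(-1/10,1/10)$ and a small $\beta>0$. On the slab $|y_d|\le2\omega$, define

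$$l_j(y)=3\omega+(-1)^jy_d,\qquad f(y)=\beta\omega\sum_jW_j\,l_j(y)\,\chi\Big(\frac{y_1-j\omega}{l_j(y)}\Big).$$

The $W_j$ are independent Bernoulli variables with mean $(1-(-1)^j\theta\varepsilon)/2$. Term $j$ is supported in the cell $|y_1-j\omega|<\omega/2$. This cell occupies a fraction $O(\omega)=O(n^{-1-\eta})$ of $\Omega$. Identify $j$ with $je_1\in\mathbb Z^d$. For a small constant $\varepsilon$, (B1) holds with $R=1$.

In the variables $(y_1,y_d)$, each term is homogeneous of degree one about an apex outside the slab. Its graph is part of a cone times $\mathbb R^{d-2}$, and hence is flat. The slab is simply connected, so the graph has a developing map $\Phi$, which leaves the other coordinates fixed. Normalize it by $\Phi(0)=0$ and $\nabla\Phi(0)=I+O(\beta^2\omega^2)$.

We have $\|\nabla f\|\le C\beta\omega$ and $\|\nabla^2f\|\le C\beta$. The Christoffel symbols of $I+\nabla f\nabla f^\top$ are thus $O(\beta^2\omega)$, and so is $\nabla^2\Phi$. It follows that $\|\nabla^2\tilde\Phi\|\le C\beta^2$. For small $\beta$, (B2) holds with $\gamma=1$.

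Between cones, $\Phi$ is a rigid motion. Crossing a cone rotates it toward the apex by the excess of the intrinsic angle over the planar angle. Put $H(v)=\cos v\,\chi(\tan v)$. The cone meets the unit sphere about its apex in a curve with longitude $v$ and latitude $q(v)=\arctan(\beta\omega H(v))$. The excess is

$$\int\big(\sqrt{\cos^2q+q'^2}-1\big)\,dv=c_\chi\beta^2\omega^2+O(\omega^4),\qquad c_\chi=\tfrac12\int(H'^2-H^2).$$

Wirtinger's inequality gives $c_\chi>0$, because $H$ is supported in an interval shorter than $\pi$.

Up to $O(\omega^2)$, the matrix $\nabla\Phi(y)$ is therefore a rotation in the $(e_1,e_d)$-plane by an angle $\Theta(y_1)=O(\omega)$. Across cell $j$, this angle increases by $-(-1)^jW_jc_\chi\beta^2\omega^2$. Integration gives

$$\Phi(y)=y+e_d\int_0^{y_1}\Theta+O(\omega^2).$$

By Hoeffding's inequality, all relevant partial sums of $(-1)^jW_j$ are within $n^{-\eta/4}/\omega$ of their means, except with probability

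$$(C/\omega)\exp(-cn^{-\eta/2}/\omega)=o(2^{-n}).$$

On this event, $\Theta(y_1)=2\theta t\omega y_1+o(\omega)$ with $t=\varepsilon c_\chi\beta^2/4$. Thus $\Phi=\Psi_{\theta t}+o(\omega)$ on $\Omega$, which is (B3). Decrease $\varepsilon$ so that $t\le t_0$, and apply Lemma 9. ∎

### C.5 Step 4(B): General shapes

Set

$$\rho=\min\{1,(n^\eta m)^{-1/d}\},\qquad h=\rho\omega,\qquad \sigma=\kappa h^3,\qquad t=\vartheta\rho^2.$$

We will choose constants $\beta$, $\kappa$, $L$ and $\vartheta$ in this order, with $\vartheta\le\min\{\kappa,t_0\}$. Note that $h\le\omega$, $t\omega^2=\vartheta h^2$, and $h^d\le n^{-1-\eta}\det A$. In particular, $h\to0$.

Let $I$ index the cubes $h(i+[0,1)^d)$ that meet $2\Omega$, and let $Q_i$ be their intersections with $\Omega$. These cells have the size required in (B1). We construct random control points $c_j\in\mathbb R^d$ and take

$$W_i=\big(\|c_j-c_k\|\big)_{j,k\in N_i},\qquad N_i=i+\{-5,\dots,5\}^d.$$

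**Local rigid motions.** Write $\Psi=\Psi_{\theta t}$. Then

$$\nabla\Psi(y)=I+J_y-2\theta t\omega y_d\,e_1e_1^\top,\qquad J_y=2\theta t\omega y_1(e_de_1^\top-e_1e_d^\top).$$

Since $J_y$ is skew, $T_k(y)=\Psi(hk)+\exp(J_{hk})(y-hk)$ is a rigid motion. If $k$ is within $L+5$ of $I$, then $|hk_d|\le(L+8)\omega$, so $\nabla\Psi(hk)-\exp(J_{hk})=O(t\omega^2)$. Also $\|\nabla^2\Psi\|\le Ct\omega$. For such $k$ and $\|j-k\|_\infty\le L+10K$, Taylor's formula gives

$$\|T_k(hj)-\Psi(hj)\|\le C_4t\omega^2h=C_4\vartheta h^3,\tag{8}$$

where $C_4=C_4(d,K,L)$. We require $C_4\vartheta\le\kappa/4$.

**Control points.** Give the points of $\mathbb Z^d$ independent uniform labels. Let $\pi(j)$ be the point with the smallest label in $j+\{-L,\dots,L\}^d$. This is the min-hash rule of Broder (1997). Call $j$ *settled* if $\pi$ is constant on $j+\{-10K,\dots,10K\}^d$.

The values $\pi(j)$ and $\pi(j')$ differ only if the smallest label in the union of their boxes lies outside the intersection. This has probability $O(\|j-j'\|_\infty/L)$. Choose $L$ so that any $11^dK$ given points are all settled with probability at least $1/2$.

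Let $u$ be the uniform density on $\mathbb B$. Let $v$ be a Lipschitz radial density supported in $\frac12\mathbb B$. Given the labels, draw independent $\zeta_j$, with density $u$ if $j$ is settled and $v$ otherwise. Put

$$c_j=T_{\pi(j)}(hj)+\sigma\zeta_j.$$

The field $W$ is $R$-dependent with $R=2(L+10K+5)$.

**Local likelihood ratios.** Fix a set $\Gamma$ of at most $K$ indices. Merge overlapping sets $N_i$, $i\in\Gamma$, into disjoint groups. Each group has sup-diameter at most $10K$. In each group choose a point $j_0$, and define

$$\zeta'_j=\sigma^{-1}\big(T_{\pi(j_0)}^{-1}(c_j)-hj\big)$$

for its members. Within a group, $\|c_j-c_k\|=\|h(j-k)+\sigma(\zeta'_j-\zeta'_k)\|$. Hence $W_\Gamma$ is the same function of $\zeta'$ under both laws.

Given the labels, the $\zeta'_j$ are independent. If $j$ is settled, then $\pi(j)=\pi(j_0)$ and $\zeta'_j$ has density $u$. Otherwise it has density $v(\cdot-o_j)$ for a shift $o_j$. The shift is zero when $\theta=0$. When $\theta=1$, (8) gives $\|o_j\|\le2C_4\vartheta/\kappa\le1/2$.

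All these densities are bounded and supported in $\mathbb B$. The two conditional joint densities of $\zeta'$ thus differ by at most $C\vartheta\prod_ju(\zeta'_j)$. The same holds after averaging over the labels. Under $\mathbb P_0$, the averaged density is at least $\frac12\prod_ju(\zeta'_j)$, by the choice of $L$.

The likelihood ratio of $\zeta'$, and hence of $W_\Gamma$, is therefore $1+O(\vartheta)$. Since $R$ does not depend on $\vartheta$, the hypotheses of Lemma 7 hold for small $\vartheta$.

**The chart.** Take a smooth $b$ with compact support in $(-2,2)^d$ whose translates $b_j=b(\cdot-j)$ satisfy $\sum_jb_j(q)=1$ and $\sum_jj\,b_j(q)=q$. The tensor-product hat function convolved with an even mollifier has these properties. Define

$$\Phi(y)=\sum_jc_j\,b_j(y/h).$$

Fix $y\in2\Omega$, and let $\ell$ be the affine Taylor polynomial of $\Psi$ at $y$. By (8), the control points that contribute at $y$ satisfy $\|c_j-\ell(hj)\|\le2\sigma+Ct\omega h^2\le C\sigma$. The $b_j$ reproduce affine maps, so

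$$\|\Phi-\Psi\|\le C\sigma,\qquad\|\nabla\Phi-\nabla\Psi\|\le C\sigma/h,\qquad\|\nabla^2\Phi\|\le C\sigma/h^2,$$

with $C=C(d)$. Passing to $\tilde\Phi$ multiplies these bounds by at most $1/\omega$. Since $h\le\omega$ and $t\le\kappa$, the map $\tilde\Phi$ is within $C\kappa\le\kappa_0$ of the identity in $C^2(2\mathbb B)$ for small $\kappa$. Moreover, $\sigma/\omega\le\kappa h\rho^2=o(t)$, which proves (B3).

**The manifold.** It remains to realize this chart by a graph that depends locally on $W$. We use the variable $q=y/h$. Let $e=\{j,k\}$ run over pairs with $0<\|j-k\|_\infty\le3$, and put $b_e^\pm=b_j\pm b_k$.

The form $G=\sum_e\{(db_e^+)^2+(db_e^-)^2\}$ is smooth and $\mathbb Z^d$-periodic. Fix $\delta_0>0$ such that $\|dq\|^2-\delta_0G$ is positive definite. Every smooth closed Riemannian manifold has a smooth isometric embedding in a Euclidean space (Nash, 1956). Applied to the torus, this gives a smooth periodic map $F_0$, depending only on $d$, with

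$$\|dF_0\|^2=\|dq\|^2-\delta_0G.$$

Put $\gamma^2=1+\beta^2h^2$ and

$$s_e=\gamma^2h^{-4}\big(\|c_j-c_k\|^2-h^2\|j-k\|^2\big).$$

By (8), $\|c_j-c_k\|$ is within $3\sigma$ of $h\|j-k\|$. Thus $|s_e|\le C(d)\kappa\le\beta^2\delta_0$ for small $\kappa$.

Color the pairs so that those of the same color have disjoint supports. The number of colors needed depends only on $d$. Let $F$ consist of $\beta F_0$ and, for each color and each sign, the coordinate

$$\sum_{e\text{ of that color}}\sqrt{\beta^2\delta_0\mp s_e/4}\;\,b_e^\pm.$$

Since $(db_e^+)^2-(db_e^-)^2=4\,db_j\,db_k$, we obtain

$$\|dF\|^2=\beta^2\|dq\|^2-\sum_es_e\,db_j\,db_k.$$

Now apply (2) with the weights $db_j$, which sum to zero, first to the points $c_j$ and then to the points $hj$. This gives

$$\gamma^2\|d\Phi\|^2=\gamma^2h^2\|dq\|^2-h^4\sum_es_e\,db_j\,db_k=\|dy\|^2+h^4\|dF\|^2.$$

The graph of $f(y)=h^2F(y/h)$ therefore has exactly the metric of $\gamma\Phi$. We have $\|\nabla^2f\|\le C(d)\beta\le1/\tau$ for small $\beta$. On $Q_i$, only pairs contained in $N_i$ contribute to $f$, so this restriction is a function of $W_i$. This completes (B1) and (B2).

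Let $p_0(d)$ be $d$ plus the number of coordinates of $F$. For larger $p$, append zeros. We have constructed a bending pair of size $\vartheta\rho^2$.

### C.6 Step 5: Overall lower bound

**Proof of Theorem 3, part 1** If $m\le n^{-\eta}$, then $\rho=1$. The pair of Step 4(B) has constant size, and Lemma 9 applies. ∎

**Proof of Theorem 2** We first show that $R_n(a)\ge cn^{-1/2}$. Take $M=\Omega\times\{0\}$. In the coordinates $\xi$, compare the uniform law on $\mathbb B$ with the law of relative density $1+\varepsilon\xi_d$, where $\varepsilon$ is a small multiple of $n^{-1/2}$. Their $\chi^2$-divergence is at most $\varepsilon^2$.

For $\xi$ near $-e_d/2$, the minimizing halfspace of the uniform law has mass bounded below, and it meets $\mathbb B$ inside $\{\xi_d\le-1/4\}$. The second depth is therefore smaller by at least $c\varepsilon$ on a fixed ball. Le Cam's two-point bound gives the claim.

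Now take $\alpha=1/4$ and the pair of Step 4(B). If $\vartheta\rho^2\ge C_3n^{-1/2}$, Lemma 9 gives $R_n(a)\ge c\rho^2$. Otherwise the same inequality follows from the bound just proved. Since $\rho^2=\min\{1,(n^\eta m)^{-2/d}\}$, the theorem follows. ∎
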